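\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\newcommand{\proof}{\noindent\textbf{Proof. }}
\newcommand{\qed}{\hbox{}\hfill$\Box$\par\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Bandwidth versus variance in non-equispaced B-spline wavelet transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A B-spline wavelet transform on non-equispaced knots has one free lifting
step at each scale, the final update. Jansen proposed to use a banded update
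to control the multiscale variance propagation, which measures how white
noise in the fine scaling coefficients is amplified by the coarse scale
projections. This paper determines how wide the band has to be. We consider
any fixed spline order $m\geq2$, even-odd coarsening of $n=2^J+1$ knots, and
bandwidths $\nu$ above a constant depending on $m$. First, on every grid, the
best possible spectral variance propagation, maximised over the scales, is
characterised by a one-scale quantity, up to constant factors in value and
bandwidth. Second, on the least favourable knots, the optimum has exact order
$1+(n/\nu^3)^{1/2}$ in the spectral norm and $1+(n/\nu^4)^{1/2}$ in the
normalised Frobenius norm. The critical bandwidths are thus $n^{1/3}$ and
$n^{1/4}$. Yet scale dependent bandwidths keep both quantities bounded on all
grids, with filters of linear total size. Third, for independent, uniformly
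distributed knots, the critical bandwidth in the spectral norm is
$(\log n/\log\log n)^{1/3}$, with probability tending to one.
\end{abstract}

\subsubsection*{Keywords}
B-spline; wavelet; lifting; variance propagation; band matrix; local
projection; random knots

\subsubsection*{AMS classification}
42C40; 65T60; 41A15; 65D10

\section{Introduction}

The lifting scheme \citep{sweldens98}, and the related stable completions of
\citet{carnicer96}, produce wavelet transforms with sparse decomposition and
reconstruction matrices on irregular grids. Sparsity does not imply stability.
A necessary condition for stability is that the projections onto the coarse
scales remain bounded \citep{dahmen96}. Each projection is a product of many
oblique steps, so this condition is hard to verify.

For equispaced data, the growth of the norms of a biorthogonal transform was
studied by \citet{keinert95}. On irregular grids, \citet{vanraes02} and
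\citet{simoens03} modify the lifting steps to improve stability, the latter by
local semi-orthogonalisation. \citet{maes08} analyse such updates on regularly
refined meshes, and \citet{lyche09} treat linear spline wavelets on irregular
knots. For splines of general order, \citet{bittner15} construct local
wavelets on arbitrary knots and leave the theory of their stability open.

The work closest to this paper is that of \citet{jansen16}, see also
\citet{jansen22}. He factors the B-spline refinement on arbitrary knots into
lifting steps, after which only a final update remains to be chosen. He
introduces the \emph{multiscale variance propagation}, in a spectral version
$\kappa_2$ and a Frobenius version $\kappa_F$, and minimises the latter scale
by scale over updates with a prescribed number of diagonals. In his experiment
with 1000 random knots, four diagonals work well. This suggests a question
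that appears not to have been studied: \emph{how much variance propagation is
unavoidable with $\nu$ diagonals, whatever the design of the update?}

One might expect a fixed number of diagonals to suffice. In $L_2$, the inverse
of the B-spline Gram matrix decays exponentially, uniformly in the knots
\citep{demko77,passenbrunner14}. The variance propagation, however, is defined
in the Euclidean norm of the fine scaling coefficients, where all observations
have equal weight, however close together they are. In this norm the
expectation is false, for every order $m\geq2$. With $n=2^J+1$ knots and
even-odd coarsening, the bandwidth that is necessary and sufficient for bounded
variance propagation at all scales has the following order of magnitude.
\begin{center}
\begin{tabular}{lll}
\hline
knots & criterion & critical bandwidth\\
\hline
least favourable & $\kappa_2$ & $n^{1/3}$\\
least favourable & $\kappa_F$ & $n^{1/4}$\\
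independent uniform, with probability $\to1$ & $\kappa_2$ &
$(\log n/\log\log n)^{1/3}$\\
\hline
\end{tabular}
\end{center}
The lower bounds hold for all banded updates, including those of Jansen. The
upper bounds are attained by a new design.

Section \ref{sec:review} fixes the notation and recalls the facts on B-splines
that we need. Section \ref{sec:given} works on an arbitrary given grid. It
introduces the cutting constant, the cost of switching off a spline at a
single scale. Its main result, Theorem \ref{thm:main}, says that these
constants determine the multiscale optimum, with no loss that accumulates over
the scales. Sections \ref{sec:worst} and \ref{sec:random} evaluate the cutting
constants for least favourable and for random knots. Three technical proofs
are given in the appendices.

Some ingredients have well known ancestors. Assembling a spline from local
least squares fits is common practice, see for instance \citet{govindjee12}.
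Placing a new space between two levels of a given multiresolution is the
intertwining idea of \citet{donovan96}, which we apply to the dual spaces. The
lower bounds start from the failure of cardinal spline interpolation at the
zeros of the Euler spline \citep{schoenberg73}.

\section{B-splines, banded transforms and variance propagation}
\label{sec:review}

The spline order $m\geq2$ is fixed. Positive constants $c,C,c_1,C_0,\ldots$
depend on $m$ only, and $c,C$ may change from line to line. We write
$x\asymp y$ if $cy\leq x\leq Cy$.

\subsection{Grids and refinement matrices}

Let $x_0<\cdots<x_{n-1}$, with $n=2^J+1$. For $0\leq j\leq J$, put
$N_j=2^{J-j}$ and $n_j=2^j+1$. The knots at scale $j$ are $x_{j,k}=x_{kN_j}$,
$k=0,\ldots,2^j$. As in \citet{jansen16}, $\varphi_{j,k}$ is the B-spline with
knots $x_{j,k-\floor{m/2}},\ldots,x_{j,k+\ceil{m/2}}$, where an index out of
range refers to the nearest end point. The B-splines sum to one away from the
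end points. Their row $\Phi_j$ satisfies $\Phi_j=\Phi_{j+1}H_j$. Define
\[
W_{i,j}=H_{i-1}\cdots H_j,\qquad W_j=W_{J,j},\qquad V_j=\ran W_j\subset\RR^n.
\]
So $V_j$ consists of the fine scaling coefficients of the splines at scale
$j$. We put $V_j=\RR^n$ for $j\geq J$, and write $P_j$ for the orthogonal
projection onto $V_j$. The following facts are classical.
\begin{enumerate}
\item[(B1)] The matrix $W_{i,j}$ is totally non-negative, with row sums at
most one. Its entry $(\ell,k)$ vanishes unless $|\ell N_i-kN_j|\leq mN_j$.
Multiplication by any of its submatrices does not increase the number of sign
changes of a vector, zeros being ignored \citep{lane83,karlin68}.
\item[(B2)] For any coefficient vector $s$, $|s_k|$ is at most $C$ times the
supremum of $|\Phi_js|$ over the support of $\varphi_{j,k}$ \citep{deboor01}.
In particular,
\begin{equation}
|s_k|\leq C\max\{|(W_js)_\ell| : |\ell-kN_j|\leq2mN_j\}.
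\label{eq:stable}
\end{equation}
\item[(B3)] If $\Phi_Jg$ equals a polynomial $p$ on the support of
$\varphi_{J,\ell}$, then $g_\ell$ is the polar form of $p$ at the $m-1$ inner
knots of $\varphi_{J,\ell}$ \citep{ramshaw89}. By Walsh's coincidence theorem
\citep{rahman02}, any closed disc in the complex plane that contains these
knots also contains a point $\xi$ with $g_\ell=p(\xi)$.
\end{enumerate}

A \emph{block} is a set of consecutive indices in $\{0,\ldots,n-1\}$. For a
set of indices $B$, let $\ind_B$ be the coordinate projection and
$\norm{f}_B=\norm{\ind_Bf}$. Unmarked norms are Euclidean or spectral. For a
subspace $V$, let $V(B)$ be the space of its elements supported in $B$. A
matrix $Q$ on $\RR^n$ has \emph{radius} $\rho$ if $Q_{\ell,\ell'}=0$ for
$|\ell-\ell'|>\rho$. By (B1), at most $2m+1$ columns of $W_j$ straddle a given
end of a block $B$. Hence
\begin{equation}
V_j(B)+V_j(B^c)\ \text{ has codimension at most $4m+2$ in }V_j.
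\label{eq:split}
\end{equation}

\subsection{The final update and its bandwidth}

\begin{definition}(banded transform)
A \emph{profile} is a sequence of real numbers $\nu_0\geq\cdots\geq\nu_J\geq1$
with $\nu_j\leq2\nu_{j+1}$. A \emph{transform} with this profile is a sequence
of matrices $\widetilde H_j$, $0\leq j<J$, such that $\widetilde H_j^TH_j=I$
and $(\widetilde H_j)_{\ell,k}=0$ for $|\ell-2k|>\nu_j$. If all $\nu_j$ equal
$\nu$, we say that the transform has \emph{bandwidth} $\nu$.
\end{definition}

This describes the freedom in the final update. The factorisation in
\citet{jansen16} gives matrices $\widetilde H_j^{[0]}$, $G_j^{[0]}$ and
$\widetilde G_j$ of bandwidth $O(m)$ with
$H_j\widetilde H_j^{[0]T}+G_j^{[0]}\widetilde G_j^T=I$. Every left inverse of
$H_j$ then has the form
\[
\widetilde H_j^T=\widetilde H_j^{[0]T}+U_j\widetilde G_j^T,
\qquad U_j=\widetilde H_j^TG_j^{[0]},
\]
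and the wavelet matrix is $G_j^{[0]}-H_jU_j$. So $\nu_j$ is the number of
central diagonals of the update $U_j$, up to an additive constant.

Let $\widetilde W_j=\widetilde H_j^T\cdots\widetilde H_{J-1}^T$. Reconstruction
from the scaling coefficients at scale $j$ alone is the projection
$Q_j=W_j\widetilde W_j$ onto $V_j$. It turns white noise into noise with
covariance $Q_jQ_j^T$.

\begin{definition}(variance propagation, after Jansen)
\[
\kappa_2(j)=\norm{Q_j},\qquad \kappa_F(j)=\norm{Q_j}_F/\sqrt{n_j}.
\]
\end{definition}

Since $Q_j-P_j=Q_j(I-P_j)$, we have $\norm{Q_j}_F^2=n_j+\norm{Q_j-P_j}_F^2$.
Both quantities are therefore at least one, and
\begin{equation}
\kappa_F(j)^2\leq1+\kappa_2(j)^2\rank(Q_j-P_j)/n_j.
\label{eq:frob}
\end{equation}
Row $k$ of $\widetilde W_j$ is supported within distance
$\sum_{i=j}^{J-1}\nu_iN_{i+1}\leq\nu_jN_j$ of $kN_j$. Hence $Q_j$ has radius
$(\nu_j+m)N_j\leq2m\nu_jN_j$.

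\section{Near-optimal transforms on a given grid}
\label{sec:given}

\subsection{The cutting constant}

\begin{definition}(cutting constant)
A \emph{cut} of $g\in\RR^n$ across a block $Z$ is a vector $g'$ that equals
$g$ to the left of $Z$ and vanishes to the right of $Z$. Let
$\tau_j(Z)\in[1,\infty]$ be the least $\tau\geq1$ such that every $g\in V_j$
has a cut $g'\in V_j$ across $Z$ with $\norm{g'}_Z\leq\tau\norm{g}_Z$. For
$w>0$, let $\tau_j(w)$ be the maximum of $\tau_j(Z)$ over the blocks with
$|Z|\geq wN_j$, or $1$ if there are none.
\end{definition}

Enlarging $Z$ or $w$ does not increase these constants. The cuts of $g$ in a
subspace $V$, if there are any, form a coset of $V(Z)$. The \emph{minimal cut}
is the element of least norm in this coset. It is characterised by being
orthogonal to $V(Z)$, so it depends linearly on $g$.

\begin{lemma}(a local projection provides cuts)
\label{lem:lower}
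For any transform with profile $(\nu_j)$ and any block with
$|Z|\geq4m\nu_jN_j$, we have $\tau_j(Z)\leq1+\norm{Q_j\ind_Z}$.
\end{lemma}
\proof
Let $\rho=\floor{2m\nu_jN_j}$, choose an integer $t$ such that $Z$ contains
$t-\rho+1,\ldots,t+\rho$, and put $E=\ind_{\{\ell\leq t\}}$. For $g\in V_j$,
\[
Q_jEg=Eg+\big[(I-E)Q_jE-EQ_j(I-E)\big]g.
\]
The matrix in brackets is supported in $Z\times Z$. Up to sign, it consists of
the two off-diagonal blocks of $\ind_ZQ_j\ind_Z$, so its norm is at most
$\norm{Q_j\ind_Z}$. Hence $Q_jEg$ is a cut with the required bound.
\qed

Upper bounds follow by tapering the B-spline coefficients. At scale $j$, a
\emph{cell} is a set $D=\{\ell\in\mathbb Z:|\ell-tN_j|\leq4mN_j\}$ contained in
$\{0,\ldots,n-1\}$, with $t$ an integer. We call it \emph{$\Lambda$-stable} if
\[
N_js_k^2\leq\Lambda\norm{W_js}_D^2\qquad\text{for all $s$ and all }|k-t|\leq2m.
\]
For $w\geq9m$, a block of length at least $wN_j$ contains at least $w/(18m)$
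disjoint cells.

\begin{lemma}(tapering)
\label{lem:taper}
If $Z$ contains $q\geq1$ disjoint $\Lambda$-stable cells, then
$\tau_j(Z)\leq1+\sqrt{3m\Lambda}/q$. In particular, on every grid,
\begin{equation}
\tau_j(w)\leq1+C\sqrt{N_j}/w\qquad(w\geq9m).
\label{eq:taper}
\end{equation}
\end{lemma}
\proof
Let $g=W_js$. For a cell $D$ centred at $tN_j$, let $s^{(t)}$ be $s$ with the
entries $k>t$ set to zero. By (B1), the vector
$W_js^{(t)}-\ind_{\{\ell\leq tN_j\}}g$ is supported within distance $mN_j$ of
$tN_j$, and its entries are bounded by $\max_{|k-t|\leq2m}|s_k|$. Its squared
norm is thus at most $3m\Lambda\norm{g}_D^2$. For different cells these
vectors have disjoint supports. So the average of the $q$ vectors
$W_js^{(t)}$ is a cut with the stated bound. Finally, every cell is
$CN_j$-stable by (\ref{eq:stable}).
\qed

\subsection{Cutting at a finer scale}

Cutting within $V_j$ can be expensive. It becomes free if the cut may use a
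fixed number of finer scales. Let $r$ be the least integer with
$2^r\geq(2m+1)(4m+1)$.

\begin{lemma}(free cuts)
\label{lem:free}
Let $g\in V_j$.
\begin{enumerate}
\item Across any block $Z$ of length $N_j$, there is a cut $g'\in V_{j+r}$
such that every $g'_\ell$ lies between $0$ and $g_\ell$.
\item Let $B$ be a block, let $B'$ contain all indices within distance $N_j$
of $B$, and let $\Pi$ be the orthogonal projection onto $V_{j+r}(B')$. Then
$\norm{g}_B\leq\norm{\Pi g}$.
\end{enumerate}
\end{lemma}
\proof
1. If $j+r\geq J$, truncate $g$. Otherwise write $g=W_js^0=W_{j+r}s$, with
$s=W_{j+r,j}s^0$. There are $2^r$ indices $k$ with $kN_{j+r}\in Z$. By (B1),
the corresponding $s_k$ depend on at most $2m+1$ entries of $s^0$, and so they
have at most $2m$ sign changes. Hence there are $4m+1$ consecutive ones,
$s_{t-2m},\ldots,s_{t+2m}$, that are all non-negative or all non-positive.

Set the entries $k>t$ of $s$ to zero and apply $W_{j+r}$. The result $g'$ is a
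cut across $Z$. If row $\ell$ of $W_{j+r}$ involves indices $k\leq t$ only, or
indices $k>t$ only, then $g'_\ell$ is $g_\ell$ or $0$. Any other row involves
only indices with $|k-t|\leq2m$. For such a row, $g_\ell$ is a sum of terms of
one sign, and $g'_\ell$ is a partial sum.

2. Let $g^+$ and $g^-$ be such cuts across the $N_j$ indices immediately to the
right and to the left of $B$. If fewer indices are available, take $g^+=g$ or
$g^-=0$, respectively. Then $h=g^+-g^-$ belongs to $V_{j+r}(B')$, equals $g$ on
$B$, and has entries between $0$ and those of $g$. Therefore
$\norm{\Pi g}\norm{h}\geq\dotp{g,h}\geq\norm{h}^2$, while
$\norm{h}\geq\norm{g}_B$.
\qed

We will repeatedly extend an operator by a least squares fit. Let $\Pi$ be an
orthogonal projection, and let $L$ be linear on a subspace $V$, with $Lg=0$
whenever $\Pi g=0$. For $f\in\RR^n$, choose $g\in V$ such that $\Pi g$ is the
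orthogonal projection of $f$ onto $\Pi V$, and set $\widehat Lf=Lg$. We call
$\widehat L$ the \emph{extension of $L$ through $\Pi$}. It is linear, agrees
with $L$ on $V$, and vanishes on $(\Pi V)^\perp$. A bound
$\norm{Lg}_B\leq\alpha\norm{\Pi g}$ on $V$ implies
$\norm{\widehat Lf}_B\leq\alpha\norm{\Pi f}$ on $\RR^n$.

\begin{lemma}(local reproduction of a coarser scale)
\label{lem:S}
For $r\leq j\leq J$, there is a matrix $S$ of radius $4N_{j-r}$ with
$\norm{S}\leq6$, $S=P_jSP_j$, and $Sg=g$ for all $g\in V_{j-r}$.
\end{lemma}
\proof
Let $Z_p$ be the set of indices in $(pN_{j-r},(p+1)N_{j-r}]$. For
$0\leq p<2^{j-r}$, let $K_p:V_{j-r}\to V_j$ give the minimal cut across $Z_p$.
Put $K_{-1}=0$ and $K_{2^{j-r}}=I$. The maps $L_p=K_p-K_{p-1}$ sum to the
identity and take values in $V_j(Z_{p-1}\cup Z_p)$. Let $\Pi_p$ be the
orthogonal projection onto $V_j(Z_{p-2}\cup\cdots\cup Z_{p+1})$. The two parts
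of Lemma \ref{lem:free} give
\[
\norm{L_pg}\leq2\norm{g}_{Z_{p-1}\cup Z_p}\leq2\norm{\Pi_pg}.
\]
Let $S=\sum_p\widehat L_p$, with $L_p$ extended through $\Pi_p$. Counting
overlaps gives $\norm{S}^2\leq2\cdot4\cdot4$. The other properties hold by
construction.
\qed

\subsection{Main contribution: the design of nested local projections}

\begin{thm}(Main result: reduction to a single scale)
\label{thm:main}
There are constants $c,C$ and $\nu_*\geq9m/c$, depending only on $m$, such
that the following holds for every grid and every profile with
$\nu_J\geq\nu_*$.
\begin{enumerate}
\item Every transform with this profile satisfies
$\kappa_2(j)\geq\frac12\tau_j(4m\nu_j)$ for all $j$.
\item There is a transform with this profile such that, for all $j$,
\[
\kappa_2(j)\leq C\max_{|i-j|\leq2r}\tau_i(c\nu_i),\qquad
\kappa_F(j)^2\leq1+C\kappa_2(j)^2/\nu_j,
\]
and such that $Q_j=P_j$ whenever $2^j\leq c\nu_j$.
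\end{enumerate}
\end{thm}

Part 1 follows from Lemma \ref{lem:lower}. For part 2, a design that proceeds
from each scale to the next could lose a constant factor at every step. We
therefore start afresh at every $2r$-th scale, called an anchor, and fill in
the other scales afterwards.

Put $c_1=2^{-8r-5}/r$, and fix a power of two $\lambda_*\geq18m/c_1$. Let
$\lambda_j$ be the largest power of two not exceeding $\nu_j/C_0$, and let
$\nu_*=C_0\lambda_*$, so that $\lambda_j\geq\lambda_*$. The constant $C_0$ is
chosen at the end, and the constants before that point do not depend on it.
Set
\[
d_j=\lambda_jN_j,\qquad u_j=2^{-4r-4}d_j,\qquad\tau_j^*=\tau_j(c_1\lambda_j).
\]
Then $d_j/d_{j+1}\in\{2,4\}$, the number $u_j$ is an integer with
$u_j\geq2^{r+2}N_j$, and $\tau_j^*$ is finite by (\ref{eq:taper}).

Let $j_0$ be the largest scale with $d_{j_0}\geq2^J$. For $j>j_0$, the
\emph{centres} at scale $j$ are the odd multiples $t$ of $d_j$ in $(0,2^J)$.
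Write $T_{j,t}(q)$ for the block $[t-qu_j,t+qu_j]$. Let $\pi_j$ be the
orthogonal projection onto $\bigoplus_tV_{j+r}(T_{j,t}(4))$, and let
$O_j=\bigcup_tT_{j,t}(1)$.

\begin{prop}(anchor projections)
\label{prop:anchor}
For $j>j_0$ with $j\geq r$, there is a projection $A_j$ onto $V_j$, of radius
$Cd_j$, such that
\begin{enumerate}
\item[(i)] $V_{j-r}\subset\ran A_j^T\subset V_{j+r}$;
\item[(ii)] $\norm{A_jf}\leq C\norm{f}+C\tau_j^*\norm{\pi_jf}$ for all $f$;
\item[(iii)] $\norm{\ind_{O_j}A_j}\leq C$;
\item[(iv)] $\rank\big(\ind_B(A_j-P_j)\big)\leq C(1+|B|/d_j)$ for every block
$B$.
\end{enumerate}
\end{prop}
\proof See Appendix \ref{app:anchor}.
\medskip

The anchors are the scales $j_0,j_0+2r,j_0+4r,\ldots$ below $J$, together with
$J$. At the two ends we take $A_{j_0}=P_{j_0}$, with $\pi_{j_0}=0$, and
$A_J=I$. The radius bound, (ii) and (iv) hold for these choices too, and (iii)
holds for $A_J$. Consecutive anchors $a<b$ have $b=a+2r$ or $b=J$. In either
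case,
\begin{equation}
\ran A_a^T\subset V_{a+r}\subset\ran A_b^T,
\quad\text{so}\quad\ker A_b\subset\ker A_a
\quad\text{and}\quad\pi_aA_b=\pi_a.
\label{eq:nest}
\end{equation}
The anchors are thus nested, although they are built independently. By (ii),
the possibly large part of $A_a$ sees its input only through $\pi_a$. The
intermediate projections are designed to be bounded in just these directions.

\begin{prop}(intermediate projections)
\label{prop:chain}
Let $a<b$ be consecutive anchors and $\bar\tau=\max_{a\leq i\leq b}\tau_i^*$.
There are projections $R_i$ onto $V_i$, $a<i\leq b$, of radius $Cd_b$, with
$R_b=A_b$ and $\ker R_{i+1}\subset\ker R_i$, such that
\[
\norm{R_i}\leq C\bar\tau,\qquad\norm{\pi_aR_i}\leq C,\qquad
\rank\big(\ind_B(R_i-P_i)\big)\leq C(1+|B|/d_b)
\]
for every block $B$.
\end{prop}
\proof See Appendix \ref{app:chain}.
\medskip

\noindent\textbf{Proof of Theorem \ref{thm:main}, part 2.}
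Put $Q_j=P_j$ for $j\leq j_0$, and $Q_j=A_j$ at the anchors. Between
consecutive anchors $a<b$, define $Q_i$ by
\[
I-Q_i=(I-A_a)(I-R_i),\qquad a<i<b.
\]
Then $Q_i$ maps into $V_i$ and fixes $V_i$. Its kernel is $(I-A_a)\ker R_i$.
By (\ref{eq:nest}), $I-A_a$ fixes $\ker A_b$. Therefore
\[
\ker A_b\subset\ker Q_{b-1}\subset\cdots\subset\ker Q_{a+1}\subset\ker A_a,
\]
and $Q_jQ_{j+1}=Q_j$ at all scales. Every $Q_j$ has radius $Cd_j$.

In $Q_i=A_a+R_i-A_aR_i$, the first two terms have norm at most $C\bar\tau$.
So does the third, because
\[
\norm{A_aR_i}\leq C\norm{R_i}+C\tau_a^*\norm{\pi_aR_i}\leq C\bar\tau.
\]
Furthermore,
\[
Q_i-P_i=(I-P_a)(R_i-P_i)+(A_a-P_a)(I-R_i).
\]
Hence $\rank(Q_j-P_j)\leq C2^J/d_j\leq Cn_j/\lambda_j$ for all $j$.

It remains to recover the filters. Define $\widetilde W_j$ by
$Q_j=W_j\widetilde W_j$, and put $\widetilde H_j^T=\widetilde W_jW_{j+1}$. Then
\[
\widetilde H_j^TH_j=I,\qquad
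\widetilde H_j^T\widetilde W_{j+1}=\widetilde W_jQ_{j+1}=\widetilde W_j,
\]
so the $Q_j$ are the projections of this transform. By (\ref{eq:stable}), row
$k$ of $\widetilde W_j$ is supported within distance $Cd_j$ of $kN_j$. By
(B1), $(\widetilde H_j)_{\ell,k}=0$ for $|\ell-2k|>C\lambda_j$. Taking this
last constant as $C_0$ gives the profile $(\nu_j)$. The assertions now follow
with $c=c_1/(2C_0)$, using $\lambda_j>\nu_j/(2C_0)$ and (\ref{eq:frob}).
\qed

\section{The least favourable knots}
\label{sec:worst}

\subsection{Clustered knots}

Linear splines show why (\ref{eq:taper}) is sharp. Take equispaced knots at
scale $j$, and put all other knots close to the midpoints of the intervals.
The zigzag spline with coefficients $(-1)^k$ vanishes at these midpoints. Over
$w$ intervals, its fine coefficients have squared norm of order $w$ only. To
bring the zigzag down to zero within $w$ intervals, the midpoint values must
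have an alternating sum of order one. Each of these values occurs about $N_j$
times, which costs a squared norm of order at least $N_j/w$.

For general $m$, put $y_i=i+\frac12$ if $m$ is even and $y_i=i+1$ if $m$ is
odd. These are the zeros of the Euler spline with integer knots.

\begin{definition}(clustered run)
Let $\eta=N_j^{-1/2}$. A run of consecutive intervals $[x_{j,i},x_{j,i+1}]$ is
\emph{clustered} if, after one increasing affine change of variable, each of
its knots $x_{j,i}$ is within $\eta$ of $i$, and each fine knot strictly
between $x_{j,i}$ and $x_{j,i+1}$ is within $\eta$ of $y_i$.
\end{definition}

\begin{prop}(cost of cutting a clustered run)
\label{prop:cluster}
Let $N_j\geq8m$ and let $w\geq1$ be an integer. If the intervals with
$k_0-10m\leq i<k_0+w+10m$ form a clustered run, then the block
$Z=[k_0N_j,(k_0+w)N_j]$ satisfies $\tau_j(Z)\geq c\sqrt{N_j}/w$.
\end{prop}
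\proof See Appendix \ref{app:cluster}.

\subsection{The exact rates}

\begin{thm}(minimax variance propagation)
\label{thm:worst}
Consider a profile with $\nu_J\geq\nu_*$.
\begin{enumerate}
\item On every grid there is a transform with this profile such that, for all
$j$,
\begin{equation}
\kappa_2(j)\leq C\Big(1+\frac{N_j^{1/2}}{\nu_j}\Big),\qquad
\kappa_F(j)\leq C\Big(1+\frac{N_j^{1/2}}{\nu_j^{3/2}}\Big).
\label{eq:rates}
\end{equation}
\item There is a constant $C_1$ such that, for each scale $j$ with
$2^j\geq C_1\nu_j$, there is a grid on which every transform with this profile
satisfies both reverse inequalities at scale $j$, with $c$ in place of $C$.
\item For a constant bandwidth $\nu\geq\nu_*$,
\[
\sup_{\text{grids}}\ \inf_{\text{transforms}}\ \max_j\kappa_2(j)
\asymp1+\sqrt{\frac{n}{\nu^3}},\qquad
\sup_{\text{grids}}\ \inf_{\text{transforms}}\ \max_j\kappa_F(j)
\asymp1+\sqrt{\frac{n}{\nu^4}}.
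\]
\end{enumerate}
\end{thm}
\proof
1. Insert (\ref{eq:taper}) in Theorem \ref{thm:main}. For $|i-j|\leq2r$, we
have $N_i\asymp N_j$ and $\nu_i\asymp\nu_j$.

2. As $\kappa_2,\kappa_F\geq1$, we may assume that $\sqrt{N_j}/\nu_j$ exceeds a
large constant. Take a grid whose intervals at scale $j$ form one clustered
run, and let $w=\ceil{4m\nu_j}$. For $C_1$ large, Proposition
\ref{prop:cluster} applies to at least $cn_j/\nu_j$ disjoint blocks $Z$. For
each of them, Lemma \ref{lem:lower} gives
$\norm{Q_j\ind_Z}\geq c\sqrt{N_j}/\nu_j$. This is the bound for $\kappa_2(j)$.
For $\kappa_F(j)$, use
\[
\norm{Q_j}_F^2\geq\sum_Z\norm{Q_j\ind_Z}^2\geq c\,n_jN_j/\nu_j^3.
\]

3. The transform of Theorem \ref{thm:main} has $Q_j=P_j$ unless
$N_j\leq Cn/\nu$. So (\ref{eq:rates}) gives the upper bounds. For the lower
bounds, apply part 2 at the coarsest scale with $2^j\geq C_1\nu$, where
$N_j\asymp n/\nu$. If there is no such scale, both right hand sides are
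bounded.
\qed

Wide bands are needed only at coarse scales, where there are few
coefficients. Part 1, with $\nu_j=\nu_*2^{(J-j)/2}$, gives the following
result, since $\sum_jn_j\nu_j\leq Cn$.

\begin{corollary}(bounded variance propagation at linear cost)
On every grid there is a transform with $\kappa_2(j)\leq C$ and
$\kappa_F(j)\leq C$ at all scales, whose matrices $H_j$ and $\widetilde H_j$
have at most $Cn$ nonzero entries in total.
\end{corollary}

\section{Random knots}
\label{sec:random}

A long random grid contains short clustered runs. They turn out to determine
the optimum. Write $n_*=\log n/\log\log n$.

\begin{thm}(optimal variance propagation on random knots)
\label{thm:random}
Let the knots be the ordered values of $n=2^J+1$ independent uniform variables
on $[0,1]$. With probability tending to one as $J\to\infty$, simultaneously for
all $\nu\geq\nu_*$,
\[
\inf\ \max_j\kappa_2(j)\asymp1+\sqrt{n_*/\nu^3}.
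\]
The infimum is over all transforms of bandwidth $\nu$, which may depend on the
knots.
\end{thm}

\proof
\emph{Lower bound.} Put $w=\ceil{4m\nu}$ and $w'=w+20m$. Let $N=N_j$ be the
largest power of two for which $h=w'N$ is at most $n_*/2$. If there is none, or
if $N<8m$, then $\nu\geq cn_*$ and the bound is trivial. Otherwise
$N\asymp n_*/\nu$.

The gaps between the knots are independent exponential variables, divided by a
common factor. Hence disjoint runs of $w'$ intervals at scale $j$, each
rescaled to $[0,w']$, are independent. The $h-1$ inner knots of a rescaled run
are ordered independent uniform variables. The run is clustered if one of them
falls in each $[i-\eta/4,i+\eta/4]$, $0<i<w'$, and $N-1$ of them fall in each
$[y_i-\eta,y_i-\eta/2]$, $0\leq i<w'$. This has probability at least
\[
\big(\eta/(2w')\big)^h\geq h^{-h}\geq n^{-1/2}.
\]
There are at least $n/\log n$ disjoint runs. The probability that none is
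clustered is at most $\exp(-\sqrt n/\log n)$, and at most $n_*$ values of $w$
have to be considered. On a clustered run, Proposition \ref{prop:cluster} and
Lemma \ref{lem:lower} give $\kappa_2(j)\geq c\sqrt N/\nu$, as required.

\emph{Upper bound.} By Theorem \ref{thm:main}, it suffices to show that, with
probability tending to one,
\begin{equation}
\tau_j(w)\leq C\big(1+\sqrt{n_*/w^3}\big)
\label{eq:randomtau}
\end{equation}
for all $j$ and all integers $9m\leq w\leq n$. Write $N=N_j$. If $N<8m^2$ or
$Nw<C_2n_*$, this follows from (\ref{eq:taper}). Assume that neither holds,
where $C_2$ is a large constant, and put $\delta=(\log n)^{-1/(4m)}$.

Call a knot interval $I$ at scale $j$ \emph{balanced} if no subinterval of
length $2\delta|I|$ contains more than $N/(4m)$ of its $N-1$ inner knots. Let
$I$ be balanced, let $g=W_js$, and let $p$ be the polynomial piece of
$\Phi_js$ on $I$, with $p\neq0$. Consider the $N-m+1$ fine B-splines with
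$m+1$ distinct knots in $I$. For each complex zero $\zeta$ of $p$, discard
those for which the convex hull of the inner knots comes within $\delta|I|$ of
$\operatorname{Re}\zeta$. This discards at most $(m-1)(N/(4m)+m)$ of them, so
at least $N/2$ remain.

For a remaining index $\ell$, apply (B3) to the disc that has this convex hull
as a diameter. Then $g_\ell=p(\xi)$, where $|\xi-\zeta|\geq\delta|I|$ for all
zeros $\zeta$, and $|x-\xi|\leq|I|$ for $x\in I$. Hence
$|x-\zeta|\leq(2/\delta)|\xi-\zeta|$, and so
$\sup_I|p|\leq(2/\delta)^{m-1}|g_\ell|$. Sum the squares over the remaining
indices and use (B2). This shows that a cell is $\Lambda$-stable, with
\[
\sqrt\Lambda=C\delta^{-m}=C(\log n)^{1/4},
\]
whenever its $8m$ knot intervals at scale $j$ are balanced.

Given the knots at scale $j$, the inner knots are independent uniform samples
in their intervals. Any subinterval of relative length $2\delta$ lies in one
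of at most $2/\delta$ fixed intervals of relative length $3\delta$. So the
knot intervals are unbalanced independently, each with probability at most
\[
(2/\delta)\,2^N(3\delta)^{N/(4m)}\leq\delta^{N/(8m)}.
\]
The inequality holds for large $n$, uniformly in $N\geq16m$.

A block of length $wN$ contains $q\geq w/(18m)$ disjoint cells. The
probability that at least half of them contain an unbalanced interval is at
most
\[
2^q\big(8m\,\delta^{N/(8m)}\big)^{q/2}\leq\delta^{Nq/(32m)}
\leq\exp(-cNw\log\log n)\leq n^{-3},
\]
for large $n$ and suitable $C_2$. There are at most $(J+1)n^2$ choices of $j$,
$w$ and the block. Thus, with probability tending to one, Lemma
\ref{lem:taper} gives
\[
\tau_j(w)\leq1+C(\log n)^{1/4}/w\leq1+Cn_*^{1/3}/w
\]
in all these cases. Since $x\leq1+x^{3/2}$ for $x\geq0$, this proves
(\ref{eq:randomtau}).
\qed

So even on uniformly distributed knots, no design of fixed bandwidth keeps
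$\kappa_2$ bounded. The unavoidable growth is very slow, however. For $n$ near
1000 we have $n_*<4$, which is consistent with the favourable experiment in
\citet{jansen16}.

\section{Conclusion and outlook}

For banded B-spline wavelet transforms with even-odd coarsening, the only
obstruction to a bounded spectral variance propagation is the cost of cutting
a spline at a single scale. This has led to the critical bandwidths $n^{1/3}$
for $\kappa_2$ and $n^{1/4}$ for $\kappa_F$ on the least favourable knots, and
$(\log n/\log\log n)^{1/3}$ for $\kappa_2$ on uniformly distributed knots.
These rates are the same for all orders $m\geq2$.

The constants in the upper bounds, including $\nu_*$, are large, and we have
not tried to optimise them. It remains open whether Jansen's scale by scale
minimisation attains the same rates. We have not determined the optimal
$\kappa_F$ on random knots. Finally, the results concern the projections
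$Q_j$. Coefficientwise thresholding also depends on the conditioning of the
wavelets within a scale, which is a separate question.

\appendix
\section*{Appendices}

\section{Proof of Proposition \ref{prop:anchor}}
\label{app:anchor}

Write $u=u_j$ and $T_t(q)=T_{j,t}(q)$. Let $\Pi_t$ be the orthogonal
projection onto $V_{j+r}(T_t(4))$, so that $\pi_j=\sum_t\Pi_t$. Call the
blocks $T_t(2)$ \emph{cores}, and the maximal blocks in their complement
\emph{gaps}.

Let $K_t^-,K_t^+:V_j\to V_j$ give the minimal cuts across $[t-3u,t-2u)$ and
$(t+2u,t+3u]$. These blocks have length $u\geq c_1\lambda_jN_j$. Put
$L_t=K_t^+-K_t^-$. For $g\in V_j$, the vector $L_tg$ is supported in $T_t(3)$
and equals $g$ on the core. Lemma \ref{lem:free} gives
\[
\norm{L_tg}\leq2\tau_j^*\norm{g}_{T_t(3)}\leq2\tau_j^*\norm{\Pi_tg},
\qquad\norm{L_tg}_{T_t(2)}\leq\norm{\Pi_tg}.
\]
Let $F=\sum_t\widehat L_t$, with $L_t$ extended through $\Pi_t$. The blocks
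$T_t(4)$ are disjoint, so
\begin{equation}
\norm{Ff}\leq2\tau_j^*\norm{\pi_jf},\qquad
\norm{Ff}_{\text{cores}}\leq\norm{f}.
\label{eq:F}
\end{equation}
Let $P_{\rm gap}$ be the orthogonal projection onto $\bigoplus_GV_j(G)$, where
$G$ runs over the gaps. With $S$ from Lemma \ref{lem:S}, define
\begin{equation}
I-A^\circ=(I-P_{\rm gap})(I-F),\qquad I-A_j=(I-S^T)(I-A^\circ).
\label{eq:A}
\end{equation}

The matrices $F$, $P_{\rm gap}$ and $S^T$ map into $V_j$ and have radius
$Cd_j$. The same therefore holds for $A^\circ$ and $A_j$. For $g\in V_j$, the
restriction of $g-Fg$ to the gap between consecutive centres $t<t'$ is
$K_{t'}^-g-K_t^+g$. In the two outer gaps it is $K_t^-g$ or $g-K_t^+g$, and on
the cores it vanishes. Hence $g-Fg\in\ran P_{\rm gap}$. So $A^\circ$ and $A_j$
are projections onto $V_j$.

(i) As $I-S$ vanishes on $V_{j-r}$, so does $(I-A_j)^T$. As $F$,
$P_{\rm gap}$ and $S^T$ vanish on $V_{j+r}^\perp$, so does $A_j$.

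(ii) This follows from (\ref{eq:F}), (\ref{eq:A}) and $\norm{S}\leq6$.

(iii) The vector $(I-A^\circ)f$ equals $f-Ff$ on the cores, where its norm is
at most $2\norm{f}$. Since $S$ has radius $4N_{j-r}\leq u$, only these entries
contribute to $(I-A_j)f$ on $O_j$. Thus $\norm{\ind_{O_j}A_j}\leq15$.

(iv) The residual $f-A^\circ f$ is orthogonal to $V_j(G)$ for each gap $G$.
The same holds for each core $G=T_t(2)$. Indeed, there $A^\circ f$ equals a
vector $g\in V_j$ for which $\Pi_tg$ is the orthogonal projection of $f$ onto
$\Pi_tV_j$. Any $h\in V_j(G)$ satisfies $h=\Pi_th\in\Pi_tV_j$, so
\[
\dotp{A^\circ f,h}=\dotp{g,h}=\dotp{\Pi_tg,h}=\dotp{f,h}.
\]
Consequently, $\ran(A^\circ-P_j)$ is a subspace of $V_j$ orthogonal to
$V_j(G)$, for every gap or core $G$. Those of its elements that lie in
$V_j(G)+V_j(G^c)$ must vanish on $G$. By (\ref{eq:split}),
\[
\rank\big(\ind_G(A^\circ-P_j)\big)\leq4m+2.
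\]
Finally, $S^T(I-P_j)=0$ implies $A_j-P_j=(I-S^T)(A^\circ-P_j)$. The indices
within distance $u$ of $B$ meet at most $C(1+|B|/d_j)$ gaps and cores, which
proves (iv).
\qed

\section{Proof of Proposition \ref{prop:chain}}
\label{app:chain}

Let $t_1<\cdots<t_q$ be the centres at scale $b$. Inside each $T_{b,t_p}(1)$,
choose disjoint blocks $Z_{i,p}$, $a<i<b$, of length $\floor{u_b/r}$. This
length is at least $c_1\lambda_iN_i$, because $d_i\leq2^{4r}d_b$. Put
$Z_i=\bigcup_pZ_{i,p}\subset O_b$.

We construct $R_i$ by downward induction, with the additional property
\begin{equation}
\norm{\ind_{Z_{i'}}R_i}\leq C\qquad(a<i'<i).
\label{eq:reserve}
\end{equation}
For $R_b=A_b$, all properties follow from Proposition \ref{prop:anchor} and
(\ref{eq:nest}). There are fewer than $2r$ steps, so the constants may grow at
each step.

\emph{Construction.} Let $K_p:V_i\to V_i$ give the minimal cut across
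$Z_{i,p}$, and put $K_0=0$ and $K_{q+1}=I$. The maps $L_p=K_{p+1}-K_p$,
$0\leq p\leq q$, sum to the identity. Let $M_0,\ldots,M_q$ be the maximal
blocks in the complement of $Z_i$, from left to right. Let
$B_p=Z_{i,p}\cup M_p\cup Z_{i,p+1}$, with $Z_{i,0}=Z_{i,q+1}=\emptyset$. Then
$L_pg$ is supported in $B_p$ and equals $g$ on $M_p$. On each of the two
adjacent blocks, its norm is at most $2\tau_i^*$ times that of $g$ on the same
block.

Let $\rho\leq Cd_b$ be the radius of $R_{i+1}$, and let $B_p'$ consist of the
indices within distance $\rho$ of $B_p$. Put $Y=\ran R_{i+1}^T$, and let
$\Pi_p$ be the orthogonal projection onto $Y(B_p')$. The rows of $R_{i+1}$
indexed by $B_p$ belong to $Y(B_p')$. Hence
\begin{equation}
\ind_{B_p}g=\ind_{B_p}R_{i+1}\Pi_pg\qquad(g\in V_i).
\label{eq:observe}
\end{equation}
In particular, $\Pi_pg=0$ implies $L_pg=0$. Define
$R_i=\sum_p\widehat L_p$, with $L_p$ extended through $\Pi_p$. This is a
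projection onto $V_i$ of radius $\rho+3d_b$. It vanishes on
$Y^\perp=\ker R_{i+1}$.

\emph{Norms.} Let $f_p$ be the orthogonal projection of $f$ onto $\Pi_pV_i$.
The blocks $B_p'$ have bounded overlap, so
$\sum_p\norm{f_p}^2\leq C\norm{f}^2$. By definition, $\widehat L_pf=L_pg_p$,
where $g_p\in V_i$ and $\Pi_pg_p=f_p$. By (\ref{eq:observe}),
$g_p=R_{i+1}f_p$ on $B_p$. In particular, $R_if=R_{i+1}f_p$ on $M_p$.

Suppose that $\pi=\sum_p\pi^{(p)}$, where $\pi^{(p)}$ is an orthogonal
projection onto a space of vectors supported in $M_p$. Then
\begin{equation}
\norm{\pi R_if}^2=\sum_p\norm{\pi^{(p)}R_{i+1}f_p}^2
\leq C\norm{\pi R_{i+1}}^2\norm{f}^2.
\label{eq:carry}
\end{equation}
Taking $\pi=\ind_{Z_{i'}}$ proves (\ref{eq:reserve}). We may also take
$\pi=\pi_a$. Indeed, each $T_{a,t}(4)$ lies within distance $4u_a\leq d_b/4$ of
an even multiple of $d_b$, whereas $O_b$ lies within distance $d_b/4$ of the
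odd multiples. So $\norm{\pi_aR_i}\leq C$.

Next, $\pi=I-\ind_{Z_i}$ in (\ref{eq:carry}) bounds $R_if$ outside $Z_i$ by
$C\bar\tau\norm{f}$. On $Z_i$, we use (\ref{eq:reserve}) for $R_{i+1}$:
\[
\norm{R_if}_{Z_{i,p}}
\leq2\tau_i^*\big(\norm{R_{i+1}f_{p-1}}_{Z_{i,p}}
+\norm{R_{i+1}f_p}_{Z_{i,p}}\big)
\leq C\tau_i^*\big(\norm{f_{p-1}}+\norm{f_p}\big).
\]
Summing squares gives $\norm{R_i}\leq C\bar\tau$.

\emph{Rank.} We have $R_i-P_i=\sum_p\widehat L_p(I-P_i)$. As $\widehat L_p$
vanishes on $(\Pi_pV_i)^\perp$, the rank of the $p$th term is at most
$\dim(I-P_i)\Pi_pV_i$. The map $(I-P_i)\Pi_p$ vanishes on $V_i((B_p')^c)$ and
on $V_i(B_p')\cap Y$. For $g\in V_i(B_p')$,
\[
R_{i+1}^Tg-g=(R_{i+1}-P_{i+1})^T\ind_{B_p'}g,
\]
and $g\in Y$ if this is zero. Together with (\ref{eq:split}), this yields
\[
\dim(I-P_i)\Pi_pV_i\leq4m+2+\rank\big(\ind_{B_p'}(R_{i+1}-P_{i+1})\big)\leq C.
\]
A block $B$ meets at most $C(1+|B|/d_b)$ of the $B_p$. This completes the
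induction.
\qed

\section{Proof of Proposition \ref{prop:cluster}}
\label{app:cluster}

The refinement matrices are invariant under increasing affine maps, so we use
the coordinates in the definition of a clustered run. Shift the indices so
that $k_0=0$, and write $N=N_j$. We may assume that $\tau_j(Z)<\infty$.

Let $M$ be the centred cardinal B-spline of order $m$, and put
$a_p=M(p+\frac12)$. For integer knots, $\varphi_{j,k}(y_i)=a_{i-k}$. We have
$a_p=0$ for $|p|\geq m$. The symmetry $a_p=a_{-1-p}$ gives
$\sum_p(-1)^pa_p=0$. By Poisson summation,
\[
\sum_pa_pe^{-\mathrm{i}\omega(p+1/2)}
=\sum_k(-1)^k\Big(\frac{\sin(\omega/2+\pi k)}{\omega/2+\pi k}\Big)^m.
\]
Differentiating at $\omega=\pi$, which is allowed termwise since $m\geq2$, we
find
\begin{equation}
\gamma:=\sum_p(-1)^p\big(p+\tfrac12\big)a_p
=m\sum_{k\geq0}\Big(\frac{(-1)^k}{\pi(k+1/2)}\Big)^{m+1}>0.
\label{eq:gamma}
\end{equation}
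The last series is positive because its terms are either all positive, or
alternating and decreasing in modulus.

\emph{Fine coefficients in a cluster.} Let $-8m\leq i<w+8m$, and write
$(a*s)_i=\sum_ka_{i-k}s_k$. The knots of the run at scale $j$ are at least
$1/2$ apart. By the truncated power formula, a B-spline of order $m\geq2$ on
such knots is a Lipschitz function of its argument and of its knots. So
$\Phi_js$ differs from the constant $(a*s)_i$ by at most
$C\eta\max_{|k-i|\leq m}|s_k|$ on the convex hull of the fine knots strictly
between $x_{j,i}$ and $x_{j,i+1}$. Apply (B2) at scale $J$ to this difference.
We obtain
\begin{equation}
|(W_js)_\ell-(a*s)_i|\leq C\eta\max_{|k-i|\leq m}|s_k|
\label{eq:incluster}
\end{equation}
for the $N-m-1\geq N/2$ indices $\ell\in[iN,(i+1)N)$ whose B-splines are
supported in that hull.

\emph{A small vector.} Take $s_k=(-1)^k$ and $g=W_js$. Then $a*s=0$, and all
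$|g_\ell|\leq1$. With $Z'=[-8mN,(w+8m)N)$, inequality (\ref{eq:incluster}) and
$N\eta^2=1$ give
\begin{equation}
\norm{g}_{Z'}^2\leq Cw.
\label{eq:small}
\end{equation}

\emph{Its cuts are large.} Let $g'=W_js'$ be the minimal cut of $g$ across
$Z$. By (\ref{eq:stable}), $s'_k=(-1)^k$ for $k<-2m$, and $s'_k=0$ for
$k>w+2m$. With $i_0=-3m-1$ and $i_1=w+3m$, it follows that
\[
\sum_{i=i_0}^{i_1}(-1)^i(a*s')_i
=\sum_k(-1)^ks'_k\sum_{p\geq i_0-k}(-1)^pa_p.
\]
The inner sum vanishes unless $|k-i_0|\leq m$, and for these $k$ we have
$(-1)^ks'_k=1$. The right hand side is thus
$\sum_p(p+m+1)(-1)^pa_p=\gamma$.

On the other hand, square (\ref{eq:incluster}) for $s'$, sum over $\ell$ and
$i$, and bound the $s'_k$ by (\ref{eq:stable}). As $N\eta^2=1$, this gives
\[
N\sum_{i=i_0}^{i_1}|(a*s')_i|^2\leq C\norm{g'}_{Z'}^2.
\]
By the Cauchy--Schwarz inequality and (\ref{eq:small}),
\[
\gamma\leq C\sqrt{w/N}\,\norm{g'}_{Z'}
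\leq C\sqrt{w/N}\,\tau_j(Z)\norm{g}_{Z'}\leq C\tau_j(Z)\,w/\sqrt N.
\]
Since $\gamma>0$ by (\ref{eq:gamma}), the proposition follows.
\qed

\begin{thebibliography}{99}

\bibitem[Bittner and Brachtendorf(2015)]{bittner15}
K.~Bittner and H.~G. Brachtendorf. Fast algorithms for adaptive free-knot
spline approximation using non-uniform biorthogonal spline wavelets.
\emph{SIAM J. Sci. Comput.}, 37, 2015. arXiv:1604.07228.

\bibitem[Carnicer et~al.(1996)]{carnicer96}
J.~M. Carnicer, W.~Dahmen, and J.~M. Pe\~na. Local decomposition of refinable
spaces and wavelets. \emph{Appl. Comput. Harmon. Anal.}, 3, 1996.

\bibitem[Dahmen(1996)]{dahmen96}
W.~Dahmen. Stability of multiscale transformations. \emph{J. Fourier Anal.
Appl.}, 2, 1996.

\bibitem[de~Boor(2001)]{deboor01}
C.~de~Boor. \emph{A Practical Guide to Splines}. Springer, revised edition,
2001.

\bibitem[Demko(1977)]{demko77}
S.~Demko. Inverses of band matrices and local convergence of spline
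projections. \emph{SIAM J. Numer. Anal.}, 14, 1977.

\bibitem[Donovan et~al.(1996)]{donovan96}
G.~C. Donovan, J.~S. Geronimo, and D.~P. Hardin. Intertwining multiresolution
analyses and the construction of piecewise-polynomial wavelets. \emph{SIAM J.
Math. Anal.}, 27, 1996.

\bibitem[Govindjee et~al.(2012)]{govindjee12}
S.~Govindjee, J.~Strain, T.~J. Mitchell, and R.~L. Taylor. Convergence of an
efficient local least-squares fitting method for bases with compact support.
\emph{Comput. Methods Appl. Mech. Engrg.}, 213--216, 2012.

\bibitem[Jansen(2016)]{jansen16}
M.~Jansen. Non-equispaced B-spline wavelets. \emph{Int. J. Wavelets
Multiresolut. Inf. Process.}, 14(6), 2016. arXiv:1502.01533.

\bibitem[Jansen(2022)]{jansen22}
M.~Jansen. \emph{Wavelets from a Statistical Perspective}. CRC Press, 2022.

\bibitem[Karlin(1968)]{karlin68}
S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.

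\bibitem[Keinert(1995)]{keinert95}
F.~Keinert. Numerical stability of biorthogonal wavelet transforms.
\emph{Adv. Comput. Math.}, 4, 1995.

\bibitem[Lane and Riesenfeld(1983)]{lane83}
J.~M. Lane and R.~F. Riesenfeld. A geometric proof for the variation
diminishing property of B-spline approximation. \emph{J. Approx. Theory}, 37,
1983.

\bibitem[Lyche et~al.(2009)]{lyche09}
T.~Lyche, K.~M{\o}rken, and F.~Pelosi. Stable, linear spline wavelets on
nonuniform knots with vanishing moments. \emph{Comput. Aided Geom. Design},
26, 2009.

\bibitem[Maes and Bultheel(2008)]{maes08}
J.~Maes and A.~Bultheel. Stability analysis of biorthogonal multiwavelets
whose duals are not in $L_2$ and its application to local semiorthogonal
lifting. \emph{Appl. Numer. Math.}, 58, 2008.

\bibitem[Passenbrunner and Shadrin(2014)]{passenbrunner14}
M.~Passenbrunner and A.~Shadrin. On almost everywhere convergence of
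orthogonal spline projections with arbitrary knots. \emph{J. Approx. Theory},
180, 2014. arXiv:1308.4824.

\bibitem[Rahman and Schmeisser(2002)]{rahman02}
Q.~I. Rahman and G.~Schmeisser. \emph{Analytic Theory of Polynomials}. Oxford
University Press, 2002.

\bibitem[Ramshaw(1989)]{ramshaw89}
L.~Ramshaw. Blossoms are polar forms. \emph{Comput. Aided Geom. Design}, 6,
1989.

\bibitem[Schoenberg(1973)]{schoenberg73}
I.~J. Schoenberg. \emph{Cardinal Spline Interpolation}. SIAM, 1973.

\bibitem[Simoens and Vandewalle(2003)]{simoens03}
J.~Simoens and S.~Vandewalle. A stabilized lifting construction of wavelets on
irregular meshes on the interval. \emph{SIAM J. Sci. Comput.}, 24, 2003.

\bibitem[Sweldens(1998)]{sweldens98}
W.~Sweldens. The lifting scheme: a construction of second generation wavelets.
\emph{SIAM J. Math. Anal.}, 29, 1998.

\bibitem[Vanraes et~al.(2002)]{vanraes02}
E.~Vanraes, M.~Jansen, and A.~Bultheel. Stabilised wavelet transforms for
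non-equispaced data smoothing. \emph{Signal Processing}, 82, 2002.

\end{thebibliography}

\end{document}
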